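# On the distribution of the variational eigenvalues of random symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Higher order tensor; Ljusternik–Schnirelmann theory; Semicircle law

**Abstract.** A real symmetric tensor of even order and dimension $n$ has $n$ real eigenvalues given by min-max over mod 2 homology classes. We prove an analogue of Wigner's theorem for them. The order $m\ge4$ is even and fixed, and the entries are independent and centered, of bounded variance, and identically distributed with variance one off the diagonals. As $n\to\infty$, the rescaled variational Z-eigenvalues follow a semicircle law. The rescaled variational H-eigenvalues follow a universal law, which is given by a min-max formula built on the curve shortening flow and is not a semicircle law.

## 1. Introduction

Eigenvalues of higher order tensors were introduced by Qi [19] and Lim [16]. Answering a conjecture of Qi, Chang, Pearson and Zhang [7] showed by Ljusternik–Schnirelmann theory that a real symmetric tensor of even order $m$ and dimension $n$ has at least $n$ H-eigenvalues and at least $n$ Z-eigenvalues. Their method fills in the values between the minimum and the maximum, as the Courant–Fischer principle does for matrices, but it does not say where these values lie. For a large random matrix this question is answered by Wigner's semicircle law.

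For random tensors, much is known about the extreme Z-eigenvalues. They are ground state energies of spherical spin glasses, and Sawhney and Sellke [20] proved that they are universal when the entries have $2m$ finite moments. For Gaussian entries, the mean number of Z-eigenvectors of given value and Morse index was computed by Auffinger, Ben Arous and Černý [2,3]; see also Bray and Dean [5]. Gurau [14] and Bonnin [4] extended Wigner's law in another direction, to a measure defined through trace invariants. To our knowledge, no limit law has been obtained for the intermediate variational eigenvalues.

The purpose of this paper is to obtain these laws, for the homological form of the min-max construction and under a finite variance assumption. For Z-eigenvalues, the Morse index of an eigenvector nearly determines its eigenvalue, and for Gaussian entries this relation is known from [2,3,5]. For H-eigenvalues that approach breaks down, because the Hessian depends on the distribution of the coordinates of the unknown eigenvector.

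We therefore shrink the sphere to a point, and at the same time deform the function so that its $k$-th min-max value stays almost constant. The Morse index dictates the deformation, which turns out to be a curve shortening flow. Its coefficients again depend on the unknown eigenvector, so we treat them as additional min-max variables. When the sphere has collapsed, a deterministic problem remains. The use of concentric spheres with a uniform control of the Hessian comes from Subag [21]. The use of additional variables comes from the generating function method of Chaperon [8] and Viterbo [22]. Parabolic equations in the squared radius also govern the optimization algorithms of El Alaoui, Montanari and Sellke [10].

The paper has four further sections. Section 2 contains the topological tools. In Section 3 we define Wigner tensors and prove the semicircle law for their variational Z-eigenvalues (Theorem 3.4). Section 4 contains the main result, Theorem 4.4: the variational H-eigenvalues of a Wigner tensor have a limit distribution which depends only on $m$, and we give a formula for it. In Section 5 we show that this distribution is not a semicircle law (Theorem 5.1).

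## 2. The variational eigenvalues

Throughout, $m\ge4$ is even and fixed, and homology has coefficients in $\mathbb Z_2$. Let
$$S=\{x\in\mathbb R^n: |x|^2=n\},\qquad M=S/\{\pm1\}\cong\mathbb{RP}^{n-1}.$$
We identify even functions on $S$ with functions on $M$. Let $e_{k-1}$ be the nonzero class in $H_{k-1}(M)$, and let $\chi$ generate $H^1(M)$.

**Definition 2.1.** For a continuous function $f$ on $M$ and $1\le k\le n$, put
$$c_k(f)=\inf_{\Gamma\in e_{k-1}}\ \max_\Gamma f,$$
where $\Gamma$ runs over singular cycles. We set $c_k=-\infty$ for $k<1$ and $c_k=+\infty$ for $k>n$. For a symmetric tensor $A$, write $Ax^m=\sum A_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}$. The *variational Z- and H-eigenvalues* of $A$ are
$$\lambda_k^Z=c_k\Big(\frac{Ax^m}{|x|^m}\Big),\qquad \lambda_k^H=c_k\Big(\frac{Ax^m}{\sum_i x_i^m}\Big),\qquad 1\le k\le n .$$

**Remark 2.2.** These numbers are critical values, so they are real eigenvalues of $(A-\lambda B)x^{m-1}=0$ with real eigenvectors, where $Bx^m$ is the denominator. We have $c_k(f)<c$ if and only if $\chi^{k-1}\ne0$ on $\{f<c\}$. Thus $c_1\le\dots\le c_n$ are the min-max values of the Fadell–Rabinowitz index [11]. Poincaré duality gives $c_k(-f)=-c_{n+1-k}(f)$.

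Vectors with a large coordinate are topologically negligible. This is why a finite variance will suffice.

**Lemma 2.3.** *Let $K\ge1$ and $r=\lfloor n/K^2\rfloor$. If $f\le g$ on $S\cap[-K,K]^n$, then $c_{k-r}(f)\le c_k(g)$ for all $k$.*

*Proof.* Let $U=\{x\in M:\|x\|_\infty>K\}$. The odd map $x_i\mapsto \operatorname{sign}(x_i)(|x_i|-K)_+$ sends $U$ to the set of points of $\mathbb{RP}^{n-1}$ with at most $r$ nonzero coordinates. That set is a complex of dimension $r-1$, so $\chi^r=0$ on $U$. Let $r<k\le n$ and $c>c_k(g)$. Since $\{g<c\}\subset\{f<c\}\cup U$, the class $\chi^{k-1}$ is nonzero on this union. By the relative cup product, $\chi^{k-1-r}\neq0$ on $\{f<c\}$. $\square$

Next we allow auxiliary variables. Let $Q$ be a nondegenerate quadratic form of index $p_-$ on $\mathbb R^p$, and let $f(x,y)$ be continuous on $M\times\mathbb R^p$ with $f-Q$ bounded. For $C>0$,
$$H_{*}(M\times\mathbb R^p,\ M\times\{Q\le -C\})\cong H_{*-p_-}(M).$$
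We define $c_k(f)$ by min-max over the relative cycles corresponding to $e_{k-1}$. The result does not depend on $C$ once $C>2\sup|f-Q|$. For a function of $y$ alone, the same construction with a point in place of $M$ gives a single number $c(f)$. The following properties are standard [22]; the last two follow from the Künneth formula.

1. $|c_k(f)-c_k(g)|\le\sup|f-g|$, and $c_k$ is invariant under linear changes of $y$.
2. Adding a nondegenerate quadratic form in new variables does not change $c_k$.
3. If $f$ does not depend on $x$, then $c_k(f)=c(f)$ for $1\le k\le n$.

We call a critical point of $f$ *$k$-critical* if
$$\text{index}\le k-1+p_-\le\text{index}+\text{nullity}.$$

**Lemma 2.4.** *Let $f_q$, $q'\le q\le q''$, be a smooth family such that $f_q-Q$, $\nabla_y(f_q-Q)$ and $\partial_qf_q$ are uniformly bounded. Then $f_q$ has a $k$-critical point at the level $c_k(f_q)$. If $\theta$ is continuous and $\partial_qf_q\le \theta(q)$ at all $k$-critical points, then*
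$$c_k(f_{q''})-c_k(f_{q'})\le\int_{q'}^{q''}\theta(q)\,dq .$$
*The same holds with both inequalities reversed.*

*Proof.* We have $|\nabla f_q|\ge1$ outside a fixed compact set. Choose finitely many compactly supported smooth functions whose differentials span the cotangent space at each point of this set, and let $\psi$ be a small linear combination of them. By Sard's theorem, for each $q$ the function $f_q+\psi$ is a Morse function for almost every $\psi$. In that case $c_k(f_q+\psi)$ is attained at a critical point of index $k-1+p_-$, since otherwise the class could be pushed below this level [6]. Letting $\psi\to0$ proves the first assertion.

By Fubini's theorem, there are arbitrarily small $\psi$ such that $f_q+\psi$ is a Morse function for almost every $q$. Take such a $q$ at which the Lipschitz function $c_k(f_q+\psi)$ is differentiable. Near $q$ the critical points form finitely many smooth branches. One branch of index $k-1+p_-$ realizes $c_k$ along a sequence of parameters tending to $q$. Hence the derivative equals $\partial_qf_q$ at that critical point.

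As $\psi\to0$, such points accumulate only at $k$-critical points of the original family. By compactness, the derivative is at most $\theta(q)+o(1)$, uniformly in $q$. We integrate and let $\psi\to0$. The reversed statement is proved in the same way. $\square$

We shall apply this to families $f_q(x,y)=F(q,\sqrt q\,x,y)$, where $F(q,X,y)$ is even in $X\in\mathbb R^n$. Write $\nu_T$ for the empirical distribution of the eigenvalues of a symmetric matrix $T$. At a $k$-critical point there is a Lagrange multiplier $z$ with $n\nabla_XF=zX$. With $T=n\nabla_X^2F$, we have
$$\partial_qf_q=\frac z2+\partial_qF,\tag{2.1}$$
$$\nu_T((-\infty,z))\le\frac{k+p}n,\qquad \nu_T((-\infty,z])\ge\frac{k-p-1}n.\tag{2.2}$$
Indeed, (2.1) is the chain rule, since $|X|^2=qn$. The Hessian in $x$ is a positive multiple of the form $T-zI$ on $X^\perp$, so (2.2) follows by interlacing.

## 3. Z-eigenvalues

Let $I=(i_1\le\dots\le i_m)$ run over multi-indices, and let $N_I$ be the number of distinct rearrangements of $I$.

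**Definition 3.1.** A *Wigner tensor* is a sequence of random symmetric tensors $A$ of order $m$ and dimension $n\to\infty$ such that:

- the entries $A_I$ are independent and centered;
- the entries with $m$ distinct indices have a common law of variance 1, independent of $n$;
- the other entries have uniformly bounded variances.

We call $A$ *standard* if every $A_I$ has variance $m!/N_I$, and *bounded* if its entries are uniformly bounded.

We write "w.h.p." for "with probability tending to 1 as $n\to\infty$". For an even function $V$ on $\mathbb R$, put
$$h(x)=h_A(x)=\frac{Ax^m}{\sqrt{m!\,n^{m+1}}},\qquad \langle V\rangle(x)=\frac1n\sum_{i=1}^nV(x_i).$$
For a standard tensor, $h=n^{-(m+1)/2}\sum_I\sqrt{N_I}\,\xi_Ix^I$ with independent centered $\xi_I$ of variance 1. Hence $\mathbb E\,h(x)h(x')=n^{-m-1}(x\cdot x')^m$.

**Lemma 3.2.** *Let $A$ be a Wigner tensor, $0<\delta<1$ and $r=\lfloor\delta n\rfloor$. There is a bounded standard tensor $A'$ such that, for large $n$, with probability at least $1-\delta$,*
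$$c_{k-r}(h_{A'}+\langle V\rangle)-\delta\le c_k(h_A+\langle V\rangle)\le c_{k+r}(h_{A'}+\langle V\rangle)+\delta$$
*for all $k$ and all even continuous $V$.*

*Proof.* If $I$ has distinct indices, we truncate, center and normalize $A_I$ to get a bounded $\xi_I$ with $\mathbb E(A_I-\xi_I)^2\le\varepsilon^2$. For the other $I$, let $\xi_I$ be independent random signs. This defines $A'$, and
$$h_A-h_{A'}=n^{-(m+1)/2}\sum_I R_Ix^I,\qquad \sum_I\mathbb ER_I^2\le C(\varepsilon^2n^m+n^{m-1}),$$
with independent centered $R_I$.

We use the Kahane–Salem–Zygmund argument. On $[-1,1]^n$, the quantity $|\sum R_Ix^I|$ is bounded by the maximum of the multilinear form $\sum R_Ix^{(1)}_{i_1}\cdots x^{(m)}_{i_m}$ over the $2^{mn}$ choices of sign vectors. By symmetrization and the sub-Gaussian maximal inequality, this maximum has mean at most $C(n\sum\mathbb ER_I^2)^{1/2}$. Therefore
$$\mathbb E\sup_{[-K,K]^n}|h_A-h_{A'}|\le CK^m(\varepsilon+n^{-1/2}).$$
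Take $K=\delta^{-1/2}$ and then $\varepsilon$ small, and apply Markov's inequality and Lemma 2.3. $\square$

We recall Pastur's theorem [18]. Let $G$ be a GOE matrix with off-diagonal variance $1/n$, and let $\sigma\ge0$. Let $d_1,\dots,d_n$ be uniformly bounded numbers whose empirical distribution tends to $\mu$. Then the spectral distribution of $\sigma G+\operatorname{diag}(d_i)$ tends in probability to a measure $\rho_{\sigma,\mu}$. For $\operatorname{Im}\zeta>0$, its Stieltjes transform $g=\int(t-\zeta)^{-1}\rho_{\sigma,\mu}(dt)$ is the unique solution in the upper half-plane of
$$g=\int\frac{\mu(dw)}{w-\omega},\qquad\omega=\zeta+\sigma^2g.\tag{3.1}$$
The measure $\rho_{\sigma,\mu}$ depends continuously on $(\sigma,\mu)$, and $\rho_{\sigma,\delta_0}$ is the semicircle law on $[-2\sigma,2\sigma]$. Put
$$\sigma(q)=\sqrt{m(m-1)}\;q^{(m-2)/2}.$$
The next lemma is a variant of known results on contractions of random tensors [12,21]. Its proof follows the methods of [9,13].

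**Lemma 3.3.** *Let $A$ be bounded and standard, and let $D\ge0$. For $|X|^2=qn\le n$ and $d\in[-D,D]^n$, let $T=n\nabla^2h(X)+\operatorname{diag}(d_i)$, and let $\mu$ be the empirical distribution of the $d_i$. Then the supremum over $(X,d)$ of the Lévy distance between $\nu_T$ and $\rho_{\sigma(q),\mu}$ tends to $0$ in probability.*

*Proof.* The measures $\rho_{\sigma(q),\mu}$ lie in a compact family. So it suffices to prove uniform convergence of $g_T=n^{-1}\operatorname{tr}(T-\zeta)^{-1}$ for each fixed $\zeta$.

1° Fix $(X,d)$ and write $n\nabla^2h(X)=\sum_I\xi_IT_I$. In the Hilbert–Schmidt norm, contraction of a tensor with $X^{\otimes(m-2)}$ has norm at most $|X|^{m-2}$. Hence the linear map $\xi\mapsto\sum\xi_IT_I$ has norm at most $Cn^{-1/2}$, and in particular $\|T_I\|\le Cn^{-1/2}$. Each entry of $n\nabla^2h(X)$ has variance $O(1/n)$, so $\sum\|T_I\|^2\le Cn$.

The third derivative of $g_T$ in $\xi_I$ is at most $C_\zeta n^{-1}\|T_I\|^3$. Replacing the $\xi_I$ one at a time by standard Gaussian variables therefore changes $\mathbb Eg_T$ by $O(n^{-1/2})$.

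2° In the Gaussian case the law of $h$ is rotation invariant. Its covariance shows that the compression of $n\nabla^2h(X)$ to $X^\perp$ has the law of the compression of $\sigma(q)G$. Thus $T$ is, in law, a perturbation of rank at most 2 of $\sigma(q)G+\operatorname{diag}(d_i)$. By Pastur's theorem and compactness, $\mathbb Eg_T$ has the required limit, uniformly in $(X,d)$.

3° We return to bounded $\xi_I$. The real and imaginary parts of $(t-\zeta)^{-1}$ are differences of convex Lipschitz functions $\psi$. For each of these, $n^{-1}\operatorname{tr}\psi(T)$ is a convex function of $\xi$ with Lipschitz constant $O(1/n)$. Talagrand's concentration inequality gives
$$\mathbb P(|g_T-\mathbb Eg_T|>\varepsilon)\le Ce^{-c\varepsilon^2n^2}.$$
The Lipschitz constant of $g_T$ in $(X,d)$ is polynomial in $n$. A union bound over a net of $e^{O(n\log n)}$ points finishes the proof. $\square$

**Theorem 3.4.** *Let $A$ be a Wigner tensor of even order $m\ge4$. The empirical distribution of the numbers $\lambda_k^Z/\sqrt{m!\,n}$, $1\le k\le n$, converges weakly in probability to the semicircle law on $[-E_m,E_m]$, where $E_m=2\sqrt{(m-1)/m}$.*

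*Proof.* These numbers are $c_k(h)$. By Lemma 3.2 we may assume that $A$ is bounded and standard. Let $k/n\to\alpha\in(0,1)$, and take a $k$-critical point at the level $c_k(h)$. Euler's identity gives $z=m\,c_k(h)$. By (2.2) and Lemma 3.3, $z$ tends in probability to the $\alpha$-quantile of $\rho_{\sigma(1),\delta_0}$. Finally, $2\sigma(1)/m=E_m$. $\square$

We denote the distribution function of this semicircle law by $F_Z$.

## 4. H-eigenvalues

We first determine $c_k(h+\langle V\rangle)$ for a smooth, even, periodic function $V$. Fix such a $V$, a number $\alpha\in(0,1)$ and a smoothing parameter $\eta>0$. Put $D=\max|V''|$ and $\varphi=\pi(\alpha-\frac12)$. For a probability measure $\nu$, let
$$\Phi_\eta(\nu;z)=\frac12-\frac1\pi\int\arctan\frac{t-z}{\eta}\,\nu(dt).$$
This is the distribution function of the convolution of $\nu$ with the Cauchy law of scale $\eta$.

The quantiles of $\rho_{\sigma,\mu}$ are nonlinear in $\mu$. The key step is to express their smoothed versions as critical values of a function which is linear in $\mu$. For $y=(a,\beta)$ with $\beta>0$, define
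$$\ell_\sigma(y;w)=a+\beta\Big(\varphi+\arctan\frac{w-a}{b}\Big),\qquad b=\eta+\frac{\sigma^2}{\beta}.\tag{4.1}$$
Its derivatives are
$$\partial_a\ell_\sigma=1-\frac{\beta b}{(w-a)^2+b^2},\qquad
\partial_\beta\ell_\sigma=\varphi+\arctan\frac{w-a}b+\frac{\sigma^2}\beta\,\frac{w-a}{(w-a)^2+b^2}.\tag{4.2}$$

**Lemma 4.1.** *Let $\mu$ be a probability measure on $[-D,D]$. Every critical value $z$ of $y\mapsto\int\ell_\sigma(y;w)\,\mu(dw)$ satisfies $\Phi_\eta(\rho_{\sigma,\mu};z)=\alpha$.*

*Proof.* For the solution of (3.1) we have
$$\int\log(t-\zeta)\,\rho_{\sigma,\mu}(dt)=\int\log(w-\omega)\,\mu(dw)+\tfrac12\sigma^2g^2,$$
because both sides have derivative $-g$ in $\zeta$ and their difference vanishes at infinity. With $\zeta=z+i\eta$ and $\omega=a+ib$, the imaginary part reads
$$\int\arctan\frac{t-z}\eta\,\rho_{\sigma,\mu}(dt)=\int\arctan\frac{w-a}b\,\mu(dw)+\sigma^2\operatorname{Re}g\,\operatorname{Im}g.\tag{4.3}$$

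Now let $(a,\beta)$ be a critical point with value $z$, and define $g=\int(w-a-ib)^{-1}\mu(dw)$. By (4.2),
$$\operatorname{Im}g=\frac1\beta,\qquad\varphi+\int\arctan\frac{w-a}b\,\mu(dw)=-\frac{\sigma^2}\beta\operatorname{Re}g .$$
Hence $z=a-\sigma^2\operatorname{Re}g$, and so $a+ib=z+i\eta+\sigma^2g$. Thus $g$ solves (3.1), and the right-hand side of (4.3) equals $-\varphi$. $\square$

We now make $\ell_\sigma$ quadratic at infinity without creating critical points. There are $R>0$ and $0<\beta_0<\eta<\beta_1$ with the following property. On the rectangle $\mathcal R=[-2R,2R]\times[\beta_0/2,2\beta_1]$, for all $|w|\le D$ and $0\le\sigma\le\sigma(1)$,
$$\begin{aligned}&\partial_a\ell_\sigma>0\ \text{ if }\beta\le\beta_0,&&\partial_a\ell_\sigma<0\ \text{ if }\beta\ge\beta_1,\\ &\partial_\beta\ell_\sigma>0\ \text{ if }a\le-R,&&\partial_\beta\ell_\sigma<0\ \text{ if }a\ge R.\end{aligned}\tag{4.4}$$
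To see this, take $\beta_0=\eta/2$, which gives the first inequality. For $\beta\ge\beta_0/2$ the number $b$ stays in a compact interval. So $\partial_\beta\ell_\sigma\to\varphi\mp\pi/2$ uniformly as $a\to\pm\infty$, and this determines $R$. Finally take $\beta_1$ large.

We use $(a,\beta-\eta)$ as linear coordinates on the $y$-plane, and put $Q(y)=-a(\beta-\eta)$. Choose a smooth map $\tau(y)=(\tau_1(a),\tau_2(\beta))$ from $\mathbb R^2$ to $\mathcal R$ which is the identity on $\mathcal R_0=[-R,R]\times[\beta_0,\beta_1]$, with $0\le\tau_i'\le1$ and $\tau_i'$ compactly supported. Define
$$\tilde\ell_\sigma(y;w)=Q(y)-Q(\tau(y))+\ell_\sigma(\tau(y);w).$$
Then $\tilde\ell_\sigma=\ell_\sigma$ on $\mathcal R_0$, and $\tilde\ell_\sigma$ satisfies (4.4) on the whole plane. For example, if $\beta\ge\beta_1$, then $\beta_1\le\tau_2(\beta)\le\beta$, and so
$$\partial_a\tilde\ell_\sigma\le\tau_1'\,(\partial_a\ell_\sigma)(\tau(y);w)-(1-\tau_1')(\beta-\eta)<0 .$$
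The other three cases are the same.

For an integer $L\ge1$, put $q_j=j/L$ and $\sigma_j=\sigma(q_j)$. Given $\mathbf y=(y_1,\dots,y_L)\in\mathbb R^{2L}$, let $v(q,s;\mathbf y)$ be the solution, periodic in $s$ and continuous in $q$, of the backward equation
$$\partial_qv+\tfrac12\tilde\ell_{\sigma_j}(y_j;\partial_s^2v)=0\quad(q_{j-1}<q<q_j),\qquad v(1,s)=V(s).\tag{4.5}$$
On each interval, with $(a,\beta)=\tau(y_j)$, the graph of $(\partial_sv-as)/b$ moves by curve shortening as $q$ decreases, up to a constant change of speed. The function $w=\partial_s^2v$ solves
$$\partial_qw+\partial_s(\kappa\,\partial_sw)=0,\qquad\kappa=\frac{\beta b}{2((w-a)^2+b^2)}.$$
The maximum principle gives $|w|\le D$. Hence $\kappa$ lies between two positive constants independent of $L$ and $\mathbf y$. We use the following classical facts on uniformly parabolic equations in divergence form [15, Chs. III and V].

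1. The solution exists, is unique, and is even in $s$. On each $[q_{j-1},q_j]$ it is smooth in $(q,s)$ and in the coefficients. In particular, for $q$ in this interval,
$$v-\tfrac12(q_j-q)Q(y_j)-\tfrac1{2L}\textstyle\sum_{i>j}Q(y_i)\tag{4.6}$$
is a smooth function of $q,s,\tau(y_j),\dots,\tau(y_L)$, and so it is bounded together with its derivatives.
2. By the De Giorgi–Nash estimate, there are $C>0$ and $\gamma\in(0,1)$, independent of $L$ and $\mathbf y$, with
$$|w(q,s)-w(q',s')|\le C\big(|q-q'|^{1/2}+|s-s'|\big)^\gamma.\tag{4.7}$$

**Definition 4.2.** The function $\mathbf y\mapsto v(0,0;\mathbf y)$ is a bounded perturbation of a nondegenerate quadratic form on $\mathbb R^{2L}$. Using its min-max value, we set
$$P_{\eta,L}(\alpha,V)=c\big(v(0,0;\cdot)\big),\qquad P(\alpha,V)=\limsup_{\eta\to0}\ \limsup_{L\to\infty}P_{\eta,L}(\alpha,V).$$

These numbers involve neither $n$ nor the tensor. Any choice of $R,\beta_1,\tau$ as above, made independently of $L$, may be used.

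**Theorem 4.3.** *Let $A$ be a Wigner tensor of even order $m\ge4$, let $V$ be smooth, even and periodic, and let $\alpha\in(0,1)$. Then $P(\alpha,V)$ is finite, and for every $\delta>0$, w.h.p.,*
$$c_{\lfloor(\alpha-\delta)n\rfloor}(h+\langle V\rangle)-\delta\ \le\ P(\alpha,V)\ \le\ c_{\lceil(\alpha+\delta)n\rceil}(h+\langle V\rangle)+\delta .$$

*Proof.* By Lemma 3.2 we may assume that $A$ is bounded and standard. We may also assume $\delta<\min(\alpha,1-\alpha)$. Fix $\eta\le\delta^2/2$. The integer $L$ will be large, but independent of $n$.

1° *The deformation.* For $q_{j-1}\le q<q_j$, define on $M\times\mathbb R^{2(L-j+1)}$
$$f_q(x,y_j,\dots,y_L)=h(X)+\frac1n\sum_{i=1}^nv(q,X_i;\mathbf y),\qquad X=\sqrt q\,x,$$
and put $f_1=h+\langle V\rangle$. Since $f_0=v(0,0;\cdot)$ does not depend on $x$, we have $c_k(f_0)=P_{\eta,L}(\alpha,V)$ for $1\le k\le n$.

Multiply the linear coordinates of $y_j$ by $\sqrt{q_j-q}$. By (4.6), the quadratic part of $f_q$ then does not depend on $q$. As the $\tau_i'$ have compact support, Lemma 2.4 applies on compact subintervals of $(q_{j-1},q_j)$. The change of coordinates does not affect $\partial_qf_q$ at critical points.

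In the new coordinates, $f_q\to f_{q_{j-1}}$ uniformly as $q\downarrow q_{j-1}$. As $q\uparrow q_j$, the function $f_q$ converges uniformly to the sum of $f_{q_j}$ and a nondegenerate quadratic form in two more variables. By the properties listed in Section 2, $c_k(f_q)$ is therefore continuous on $[0,1]$.

2° *The derivative.* Let $q_{j-1}<q<q_j$, and consider a $k$-critical point of $f_q$ with multiplier $z$. Let $\mu$ be the empirical distribution of the numbers $w(q,X_i)$, and put
$$T=n\nabla^2h(X)+\operatorname{diag}(w(q,X_i)),\qquad z'=\int\tilde\ell_{\sigma_j}(y_j;w)\,\mu(dw).$$
By (2.1) and (4.5),
$$\partial_qf_q=\tfrac12(z-z').\tag{4.8}$$

3° *Criticality in $y_j$ locates $z'$.* The function $u=\nabla_{y_j}v$ solves
$$\partial_qu+\kappa\,\partial_s^2u+\tfrac12\nabla_y\tilde\ell_{\sigma_j}(y_j;w)=0,\qquad u(q_j,\cdot)=0.$$
Let $Y_t$ be the diffusion with generator $\kappa\,\partial_s^2$ and $Y_q=s$. The Feynman–Kac formula gives
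$$u(q,s)=\frac12\,\mathbb E\int_q^{q_j}\nabla_y\tilde\ell_{\sigma_j}\big(y_j;w(t,Y_t)\big)\,dt .$$
At our critical point $\sum_iu(q,X_i)=0$. The sign conditions (4.4) force $y_j$ into the interior of $\mathcal R_0$, where $\tilde\ell=\ell$. Since $\mathbb E|Y_t-s|^2\le C/L$, the estimate (4.7) now yields
$$\Big|\nabla_y\int\ell_{\sigma_j}(y_j;w)\,\mu(dw)\Big|\le CL^{-\gamma/2}.$$
The triple $(y_j,\sigma_j,\mu)$ lies in a compact set independent of $L$ and $n$, and $|\sigma_j-\sigma(q)|\le C/L$. By Lemma 4.1 and continuity, there is $L_0$, independent of $n$, such that
$$|\Phi_\eta(\rho_{\sigma(q),\mu};z')-\alpha|\le\delta/8\qquad\text{for }L\ge L_0.$$
By Lemma 3.3, w.h.p. we have $|\Phi_\eta(\nu_T;z')-\alpha|\le\delta/4$, simultaneously for all $q$ and all critical points. The Cauchy law of scale $\eta$ gives mass at most $\eta/(\pi\delta)<\delta/4$ to $(\delta,\infty)$. Consequently
$$\nu_T((-\infty,z'+\delta])\ge\alpha-\tfrac\delta2,\qquad\nu_T((-\infty,z'-\delta])\le\alpha+\tfrac\delta2.\tag{4.9}$$

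4° *The Morse index locates $z$.* We compare (4.9) with (2.2), where $p\le2L$ is bounded. For large $n$ we obtain $z\le z'+\delta$ if $k=\lfloor(\alpha-\delta)n\rfloor$, and $z\ge z'-\delta$ if $k=\lceil(\alpha+\delta)n\rceil$. By (4.8), Lemma 2.4 and step 1°, w.h.p.
$$c_{\lfloor(\alpha-\delta)n\rfloor}(f_1)-\tfrac\delta2\le P_{\eta,L}(\alpha,V)\le c_{\lceil(\alpha+\delta)n\rceil}(f_1)+\tfrac\delta2 .$$
This holds for every $\eta\le\delta^2/2$ and every $L\ge L_0(\eta)$. With Theorem 3.4, it shows that these $P_{\eta,L}$ are bounded by $E_m+\max|V|+1$ in absolute value. So $P$ is finite, and we can choose such $\eta$ and $L$ with $|P_{\eta,L}-P|\le\delta/2$. $\square$

For each integer $K\ge1$, choose a smooth even periodic function $W_K$ with $W_K(s)=s^m$ on $[-K,K]$. With the convention $\sup\emptyset=0$, put
$$F_K(t)=\sup\{\alpha\in(0,1):P(\alpha,-tW_K)\le0\}.$$

**Theorem 4.4.** *For each even $m\ge4$ there is a probability measure $\rho_m$ with the following property. For every Wigner tensor of order $m$, the empirical distribution of the numbers*
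$$\lambda_k^H\big/\sqrt{m!\,n^{m-1}},\qquad1\le k\le n,$$
*converges weakly in probability to $\rho_m$. The measure $\rho_m$ is symmetric and supported in $[-E_m,E_m]$. Its distribution function $F_H$ satisfies*
$$F_H(t)=\lim_{K\to\infty}F_K(t)$$
*at every point of continuity.*

*Proof.* The rescaled eigenvalues are $\hat\lambda_k=c_k(h/\langle s^m\rangle)$. Let $\hat F_n$ be their empirical distribution function. We have $\langle s^m\rangle\ge1$ on $S$, and
$$\hat\lambda_k<t\iff c_k(h-t\langle s^m\rangle)<0,\tag{4.10}$$
because the two sublevel sets coincide.

1° Fix $t$, $K$ and $\varepsilon>0$, and let $r=\lfloor n/K^2\rfloor$. Suppose $0<\alpha<F_K(t)$ and $k=\lfloor\alpha n\rfloor$. Then $P(\alpha',-tW_K)\le0$ for some $\alpha'>\alpha$, so Theorem 4.3 gives $c_k(h-t\langle W_K\rangle)<\varepsilon$ w.h.p. On $S\cap[-K,K]^n$,
$$h-(t+\varepsilon)\langle s^m\rangle\le h-t\langle W_K\rangle-\varepsilon .$$
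Lemma 2.3 and (4.10) give $\hat\lambda_{k-r}<t+\varepsilon$.

Suppose instead $F_K(t)<\alpha<1$ and $k=\lceil\alpha n\rceil$. Then $P(\alpha',-tW_K)>0$ for some $\alpha'<\alpha$, so $c_k(h-t\langle W_K\rangle)>0$ w.h.p. Lemma 2.3 and (4.10) give $\hat\lambda_{k+r}\ge t$. Together, the two cases show that w.h.p.
$$\hat F_n(t-\varepsilon)-K^{-2}-\varepsilon\le F_K(t)\le\hat F_n(t+\varepsilon)+K^{-2}+\varepsilon.\tag{4.11}$$

2° Applying (4.11) twice, we get the deterministic inequality
$$F_K(t)\le F_{K'}(t')+K^{-2}+(K')^{-2}\qquad\text{for }t<t'.$$
Thus $\limsup_KF_K(t)\le\liminf_KF_K(t')$. It follows that there is a nondecreasing right-continuous function $F_H$ such that $F_K\to F_H$ at its points of continuity. By (4.11), $\hat F_n\to F_H$ in probability at the same points.

3° For $t>0$ we have $\{h<t\}\subset\{h<t\langle s^m\rangle\}$, and for $t<0$ the inclusion is reversed. By Theorem 3.4, $F_H\ge F_Z$ on $(0,\infty)$ and $F_H\le F_Z$ on $(-\infty,0)$. So $F_H$ is the distribution function of a probability measure on $[-E_m,E_m]$. Since $-A$ is also a Wigner tensor, the duality in Remark 2.2 shows that this measure is symmetric. $\square$

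## 5. Further discussions

Three questions arise from Theorem 4.4.

**1. Is $\rho_m$ a semicircle law in disguise?**

It is not: its mass near the origin is too large for the length of its support.

**Theorem 5.1.** *Let $m\ge4$ be even, and put*
$$r_m=\frac{E_m}{(m-1)!!},\qquad\gamma_m=\sqrt{\frac2\pi}\;\frac{2\sqrt m}{m+1}.$$
*Then*
$$\liminf_{t\downarrow0}\frac{F_H(t)-\frac12}t\ge\frac2{\pi r_m},\qquad\max\operatorname{supp}\rho_m\ge\gamma_m>r_m .$$
*In particular, $\rho_m$ is not a semicircle law.*

*Proof.* By universality, we may choose the tensor in each step.

1° Take $A$ bounded and standard. Let $N$ be a standard Gaussian variable, so that $\mathbb EN^m=(m-1)!!$. Given $0<\theta<(m-1)!!$, choose a smooth even periodic $W$ with $W(s)\le s^m$ and $\mathbb EW(N)>\theta$. For small $t>0$, let $\alpha=F_Z(\theta t)$ and $k=\lfloor\alpha n\rfloor$. If $z_\alpha$ is the $\alpha$-quantile of $\rho_{1,\delta_0}$, then
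$$\frac12\int_0^1\sigma(q)z_\alpha\,dq=\frac{\sigma(1)z_\alpha}m=\theta t.$$
Put $u(q,s)=-t\,\mathbb EW(s+\sqrt{1-q}\,N)$ and $f_q(x)=(h+\langle u(q,\cdot)\rangle)(\sqrt q\,x)$. At a $k$-critical point, (2.1) and the heat equation give $\partial_qf_q=\frac12(z-\bar\mu)$. Here $\mu$ is the empirical distribution of the numbers $\partial_s^2u(q,X_i)\in[-Ct,Ct]$, and $\bar\mu$ is its mean.

By Weyl's inequality, the quantiles of $\rho_{\sigma,\mu}$ and $\rho_{\sigma,\delta_{\bar\mu}}$ differ by at most $2Ct$. If $\sigma$ is bounded below, the quantiles near the median differ by only $O(t^2)$. To see this, translate so that $\bar\mu=0$. For $|\omega|\ge\sigma/2$, equation (3.1) becomes $\omega+\sigma^2/\omega=\zeta+O(t^2)$. For $|\operatorname{Re}\zeta|\le\sigma$ and small $\operatorname{Im}\zeta$, the unperturbed equation has a simple root in the upper half-plane, away from the real axis. Hence $\omega$ and $g$ change by $O(t^2)$. By (4.3) with $\eta\to0$, so does the distribution function. As the semicircle density is positive at $0$, the claim follows.

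Fix $q_*>0$. We use the first bound for $q<q_*$ and the second for $q\ge q_*$. Then (2.2) and Lemmas 3.3 and 2.4 give, w.h.p.,
$$c_k(h-t\langle s^m\rangle)\le c_k(f_1)\le-t\,\mathbb EW(N)+\theta t+Cq_*t+C(q_*)t^2+o(1).$$
The right-hand side is negative for large $n$ if $q_*$, and then $t$, are small. By (4.10), $F_H(t)\ge F_Z(\theta t)$ for small $t$. Since $F_Z'(0)=2/(\pi E_m)$, the first inequality follows.

2° Take $A$ standard and Gaussian. We use a block version of the sequential greedy rule of [1]. Split the coordinates into blocks $J_1,\dots,J_L$ of size $n/L+O(1)$, and let $\psi(s)=\max(-1,\min(1,s/\varepsilon))$. For a unit vector $e\in\mathbb R^{J_1}$, define $x(e)\in[-1,1]^n$ by
$$x_i=\psi\big(\sqrt{|J_1|}\,e_i\big)\quad(i\in J_1),\qquad x_i=\psi(N_i),\ \ N_i=n\,\partial_ih(x^{<j})\quad(i\in J_j,\ j\ge2).$$
Here $x^{<j}$ consists of the first $j-1$ blocks of $x$, completed by zeros. The map $e\mapsto x(e)$ is odd.

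Let $e$ be uniformly distributed and independent of $A$. Given the earlier blocks, the $N_i$ with $i\in J_j$ are independent centered Gaussian variables of variance $m(|x^{<j}|^2/n)^{m-1}$. The entries of $A$ used in the construction contribute $n^{-1}\sum N_i\psi(N_i)$ to $h(x)$. The other entries are independent of $x$, and their contribution is centered with variance at most $1/n$. So $h(x(e))$ converges in probability to a constant. As $\varepsilon\to0$ and then $L\to\infty$, this constant tends to
$$\sqrt{2/\pi}\int_0^1\sqrt{m\,q^{m-1}}\,dq=\gamma_m .$$
Given $0<\gamma<\gamma_m$, fix $\varepsilon$ and $L$ for which the constant exceeds $\gamma$.

W.h.p. the operator norm of $n\nabla^2h$ is bounded by a constant on the ball $|X|^2\le n$ (see [21, Lemma 11]). Then $e\mapsto h(x(e))$ has a Lipschitz constant independent of $n$. Milman's theorem [17, Ch. 2] states that a $C$-Lipschitz function on the unit sphere of $\mathbb R^d$ is within $\delta$ of its median on the unit sphere of some subspace of dimension at least $c(C,\delta)d$. Hence w.h.p. $h(x(e))\ge\gamma$ on the unit sphere of a subspace of dimension $k\ge cn$, with $c>0$ fixed.

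On this sphere $x(e)\ne0$ and $\langle s^m\rangle\le1$. So the scale invariant quotient $h/\langle s^m\rangle$ is at least $\gamma$ on its image. Since the map is odd, $\chi^{k-1}$ is nonzero on the image in $M$. By Remark 2.2, $\hat\lambda_{n+1-k}\ge\gamma$. Thus $\rho_m([\gamma,\infty))\ge c>0$.

3° We have $\gamma_4>0.63>0.58>r_4$. For $m\ge6$,
$$\gamma_m>m^{-1/2}>\frac2{3(m-1)}>r_m.$$
A symmetric semicircle law of radius $r$ has density $2/(\pi r)$ at $0$. If $\rho_m$ were such a law, step 1° would give $r\le r_m$ and step 2° would give $r\ge\gamma_m$, a contradiction. $\square$

**2. What happens for other tensors $B$?**

The proof of convergence in Theorem 4.4 uses only that $U(s)=s^m$ is smooth and even, with $\langle U\rangle\ge1$ on $S$. It therefore applies to the $B$-eigenvalues of [7], defined by $c_k(Ax^m/Bx^m)$ and scaled in the same way, whenever
$$Bx^m=\sum_{j=1}^{m/2}b_j\Big(\frac{|x|^2}n\Big)^{m/2-j}\sum_{i=1}^nx_i^{2j},\qquad b_j\ge0,\quad\sum_j b_j=1,$$
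with fixed $b_j$. One takes $W_K$ equal to $U(s)=\sum_j b_js^{2j}$ on $[-K,K]$. These tensors interpolate between the Z- and the H-problem.

**3. What remains open?**

We have no closed form for $\rho_m$, and we do not know whether it has a density. Our theorems concern the homological min-max values. The values defined directly by the Ljusternik–Schnirelmann category are no larger than these, and we have not proved that they have the same limit.
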